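# A short convergence proof for the proximal iteratively reweighted algorithm in low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of the convergence theorems of Ma and Ren for a proximal iteratively reweighted algorithm. The objective is a least squares loss plus a Schatten-$p$ penalty, $0<p<2$, with a fixed positive smoothing parameter. Let $L$ be the Lipschitz constant of the gradient of the loss. For every positive proximal parameter $\rho\ge L/2$, the objective values are nonincreasing, the iterates are bounded, the steps are square summable, and every accumulation point is stationary. The proof uses one trace inequality, obtained directly from the tangent line of a scalar function, and one substitution. It also covers the endpoint $\rho=L/2$, which the original statement includes but the original argument does not reach.

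**Keywords:** low-rank matrix recovery; Schatten-$p$ quasi-norm; iteratively reweighted least squares; Klein's inequality

## 1 Introduction

Matrix completion and many related inverse problems ask for a matrix of small rank that fits given linear measurements [1, 2]. For a linear map $A:\mathbb R^{m\times n}\to\mathbb R^P$ and data $b\in\mathbb R^P$, the basic model is

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad A(X)=b. \tag{1.1}$$

This is NP-hard in general, so the rank is commonly replaced by the nuclear norm [2] or by $\sum_i\sigma_i(X)^p$ with $0<p<1$. Iteratively reweighted least squares methods handle such penalties by smoothing them [3, 4]. For noisy data, Lai *et al.* [5] studied the model

$$\min_X\ F(X)=\tau\operatorname{tr}\big((X^TX+\varepsilon I)^{p/2}\big)+\tfrac12\|A(X)-b\|_2^2,\qquad \tau,\varepsilon>0. \tag{1.2}$$

Ma and Ren [6] proposed an algorithm for (1.2) that linearizes the loss and adds a proximal term with parameter $\rho\ge L/2$, where $L=\|A\|^2$. Their Theorems 3.3 and 3.4 assert descent, boundedness, square summability of the steps, stationarity of accumulation points, and an $O(1/N)$ bound on the smallest of the first $N$ squared steps.

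Their argument runs parallel to that of Lu *et al.* [7] for vector problems with $\rho>L/2$. It adds three estimates, which come from the concavity of a trace function, the descent lemma, and the convexity of the subproblem. The first estimate carries the matrix difficulty. In [6] it rests on a quoted subdifferential formula for functions of singular values and on the concavity of the trace power, which is not proved there. The related analysis in [8] also starts from this concavity and a gradient formula. Kümmerle *et al.* [9, Appendix B.3] review the concavity and variational arguments that go back to [3, 4].

The present proof makes two simplifications.

- The trace estimate is proved first, from a scalar tangent line, and the gradient formula is deduced from it. No theorem on the concavity or differentiation of spectral functions is needed.
- The update is written as one linear equation between the gradient and the step. This equation gives both descent and stationarity, so the separate convexity estimate and the passage to the limit in the subproblem are not needed.

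The substitution also retains a positive term that [6] discards. This term settles the case $\rho=L/2$ without a separate argument.

The ingredients are known. The trace estimate is Klein's inequality, and its proof by eigenvectors is classical; see [10, Section 2]. Reweighting is interpreted as a preconditioned gradient step in the half-quadratic literature [11]. A weighted term like the one retained here appears in the energy estimates of Bartels *et al.* [12]. The final summation is the usual one, as in [6, 7]. The contribution is to combine these ideas into a short proof that needs only the spectral theorem and elementary analysis.

Section 2 fixes the notation and proves the only lemma. Section 3 presents the algorithm and the convergence theorems, and Section 4 concludes.

## 2 Preliminaries

Write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $\|X\|_F^2=\langle X,X\rangle$. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite. Fix $\tau,\varepsilon>0$ and $0<p<2$, a range that contains the range $0<p<1$ of [6]. Put

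$$h(t)=(t+\varepsilon)^{p/2},\qquad \varphi(X)=\operatorname{tr}h(X^TX),\qquad f(X)=\tfrac12\|A(X)-b\|_2^2,$$

so that $F=\tau\varphi+f$. Let $L$ be the largest eigenvalue of $A^*A$. The weight matrix is

$$W(X)=h'(X^TX)=\tfrac p2\,(X^TX+\varepsilon I)^{p/2-1}.$$

It is positive definite and satisfies $W(X)\preceq h'(0)I$. It is continuous in $X$, because $h'$ is a uniform limit of polynomials on each interval $[0,r]$. For every symmetric $W$, multiplying out gives

$$\langle W,(X+D)^T(X+D)-X^TX\rangle=2\langle XW,D\rangle+\langle DW,D\rangle. \tag{2.1}$$

**Lemma 2.1** *For all $X,Y\in\mathbb R^{m\times n}$,*

$$\varphi(Y)-\varphi(X)\le\langle W(X),Y^TY-X^TX\rangle. \tag{2.2}$$

*Moreover, $\varphi$ is continuously differentiable and $\nabla\varphi(X)=2XW(X)$.*

*Proof* Let $S=X^TX$ and $T=Y^TY$, and let $u$ be a unit vector with $Tu=tu$. Since $h$ is concave, $h(t)\le h(s)+h'(s)(t-s)$ for every eigenvalue $s$ of $S$. In other words, $h(t)I\preceq h(S)+W(X)(tI-S)$. Evaluating at $u$ and using $tu=Tu$ gives

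$$h(t)\le u^T\big[h(S)+W(X)(T-S)\big]u .$$

Summing over an orthonormal eigenbasis of $T$ proves (2.2).

Exchanging $X$ and $Y$ in (2.2) shows that $\varphi(Y)-\varphi(X)$ lies between $\langle W(Y),T-S\rangle$ and $\langle W(X),T-S\rangle$. Take $Y=X+D$. By (2.1) and the continuity of $W$, both bounds equal $2\langle XW(X),D\rangle+o(\|D\|_F)$ as $D\to0$. Hence $\nabla\varphi(X)=2XW(X)$, which is continuous. □

Thus $\nabla F(X)=2\tau XW(X)+\nabla f(X)$. Since $f(X+D)=f(X)+\langle\nabla f(X),D\rangle+\frac12\|A(D)\|_2^2$, relations (2.1) and (2.2) yield

$$F(X+D)\le F(X)+\langle\nabla F(X),D\rangle+\tau\langle DW(X),D\rangle+\tfrac L2\|D\|_F^2. \tag{2.3}$$

## 3 Main results

**Algorithm 1** (Ma and Ren [6])

1. *Input:* $\rho>0$ with $\rho\ge L/2$, and any $X_1\in\mathbb R^{m\times n}$.
2. For $k=1,2,\dots$, set $W_k=W(X_k)$ and

$$X_{k+1}=\arg\min_X\ \tau\langle W_k,X^TX\rangle+\frac\rho2\Big\|X-X_k+\frac1\rho\nabla f(X_k)\Big\|_F^2 .$$

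Put $X=X_k+D$. By (2.1), the function being minimized is a constant plus

$$\langle\nabla F(X_k),D\rangle+\tfrac12\langle D(\rho I+2\tau W_k),D\rangle .$$

This quadratic is positive definite, so the step $D_k=X_{k+1}-X_k$ is the unique solution of

$$\nabla F(X_k)=-D_k(\rho I+2\tau W_k). \tag{3.1}$$

The theorems below use the constants

$$R=\Big(\frac{F(X_1)}\tau\Big)^{2/p},\qquad \mu=\rho-\frac L2+\frac{\tau p}2R^{p/2-1}.$$

Note that $\mu>\rho-L/2\ge0$.

**Theorem 3.1** *Let $\tau,\varepsilon,\rho>0$, $0<p<2$ and $\rho\ge L/2$. The iterates of Algorithm 1 have the following properties.*

1. *For every $k\ge1$,*
$$F(X_k)-F(X_{k+1})\ge\mu\|D_k\|_F^2\ge\Big(\rho-\frac L2\Big)\|D_k\|_F^2 .$$
2. *The sequence $\{X_k\}$ is bounded; in fact, $X_k^TX_k+\varepsilon I\preceq RI$.*
3. *$\sum_{k=1}^\infty\|D_k\|_F^2<F(X_1)/\mu$, and therefore $D_k\to0$.*

*Proof* Substituting (3.1) into (2.3) gives

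$$F(X_k)-F(X_{k+1})\ge\Big(\rho-\frac L2\Big)\|D_k\|_F^2+\tau\langle D_kW_k,D_k\rangle\ge0. \tag{3.2}$$

Hence every eigenvalue $s$ of $X_k^TX_k+\varepsilon I$ satisfies $\tau s^{p/2}\le F(X_k)\le F(X_1)$, that is, $s\le R$. This proves (2). It also gives $W_k\succeq\frac p2R^{p/2-1}I$, which turns (3.2) into (1).

The values $F(X_k)$ decrease to a limit $F_\infty\ge\tau n\varepsilon^{p/2}>0$. Summing (1) gives

$$\mu\sum_{k=1}^\infty\|D_k\|_F^2\le F(X_1)-F_\infty<F(X_1), \tag{3.3}$$

which proves (3). □

**Theorem 3.2** *Under the assumptions of Theorem 3.1, $\nabla F(X_k)\to0$. Every accumulation point $X^\star$ of $\{X_k\}$ is a stationary point of (1.2), and for every $N\ge1$,*

$$\min_{1\le k\le N}\|X_{k+1}-X_k\|_F^2\le\frac{F(X_1)-F(X^\star)}{N\mu}. \tag{3.4}$$

*Proof* Since $D_k\to0$ and $0\preceq W_k\preceq h'(0)I$, equation (3.1) gives $\nabla F(X_k)\to0$. By continuity, $\nabla F(X^\star)=0$ and $F(X^\star)=F_\infty$. The minimum in (3.4) is at most $1/N$ times the sum of the series in (3.3). □

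**Remark 3.3** (Comparison with the original statements) These results contain Theorems 3.3 and 3.4 of [6]. If $\rho>L/2$, replacing $\mu$ by the smaller number $\rho-L/2$ gives the original bounds

$$\sum_{k=1}^\infty\|D_k\|_F^2<\frac{2F(X_1)}{2\rho-L},\qquad \min_{1\le k\le N}\|D_k\|_F^2\le\frac{F(X_1)-F(X^\star)}{N(\rho-L/2)}.$$

If $\rho=L/2$, these denominators vanish, and inequality (3.12) of [6] no longer implies $D_k\to0$. The bounds with $\mu$ remain finite.

Three points of notation in [6] need interpretation.

(a) The undefined constant $\theta$ in Theorem 3.3(3) there is $F(X_1)$, as its proof shows.

(b) The factor $n$ in the rate of Theorem 3.4 there stands for $N$, as in the display from which it is derived. The bound is false if $n$ is the matrix dimension. To see this, let $A$ be vectorization, $b=0$, $\rho=N=1$ and $X_1\ne0$. Then $X_2=X^\star=0$, and the bound would read $n\|X_1\|_F^2\le\|X_1\|_F^2+2\tau(\varphi(X_1)-\varphi(0))$. This fails for $n\ge2$ and small $\tau$.

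(c) The weight $W_k$ is computed from $X_k$, as in (3.1) and (3.10) of [6], although step 4 of the algorithm there has a shifted index. The weight formula there also allows a factor $c_i\in[-1,1]$ at a zero singular value. Only $c_i=1$ gives the supergradient that step 4 requires. The other values cannot all be admitted: for $m=n=1$, $A(x)=x$, $b\ne0$, $X_k=0$ and $c_1=0$, the decrease of $F$ is $(\rho-\frac L2)D_k^2-\tau(h(D_k^2)-h(0))$ with $D_k=b/\rho$, which violates (1).

Since $X_1$ is arbitrary here, any initial step from $X_0$ to $X_1$ in [6] is covered.

**Remark 3.4** The threshold $L/2$ cannot be lowered in general. Take $m=n=1$, $f(x)=Lx^2/2$ and $0<\rho<L/2$. Then (3.1) gives

$$|x_{k+1}|=\frac{L-\rho}{\rho+2\tau h'(x_k^2)}\,|x_k|.$$

For large $|x_1|$, the factor exceeds $1$ at the first step and increases afterwards. Hence $|x_k|\to\infty$.

## 4 Conclusion

For the smoothed problem (1.2) with $0<p<2$ and any positive $\rho\ge L/2$, the convergence theorems of Ma and Ren follow from inserting the step equation (3.1) into the upper bound (2.3). That bound and the gradient formula both come from the tangent line inequality for $(t+\varepsilon)^{p/2}$. The resulting proof is self-contained, improves the original constants, and includes the endpoint $\rho=L/2$.
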